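# Approximation limits of ℓ₁-regularised layerwise pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart pruning methods replace the weights of a ReLU layer by weights of small $\ell_1$ norm that nearly reproduce its outputs. The FeTa algorithm of Pitas, Davies and Vandergheynst attacks this non-convex problem directly, but comes with no guarantee relative to the optimum. We determine its worst-case approximation ratio and how far that ratio can be improved. Let $\lambda\le1$ be the regularisation parameter after normalising inputs and weights. Optimally tuned hard thresholding and Net-Trim have ratio $\Theta(\lambda^{-1/2})$. FeTa, started at the unpruned weights and run with the exact rectifier and exact inner solves, has ratio $\Theta(\lambda^{-1/3})$. Thresholding the *activations* before a single FeTa step, for logarithmically many thresholds, gives $O(\lambda^{-1/4})$. Our main result is that this is optimal under the randomised Gap-ETH: no polynomial-time algorithm has ratio $o(\lambda^{-1/4})$. Under the randomised ETH the exponent $1/4$ is optimal. Under either hypothesis, $2/3$ is likewise the best exponent in an error bound $O(\mathrm{OPT}^{2/3})$ for fitting one $\ell_1$-bounded ReLU to arbitrary bounded data.

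## 1 Introduction

A trained network can be pruned one layer at a time, by asking for sparse weights that preserve the layer's responses on the training set. Net-Trim [2] does this through a convex surrogate. Pitas, Davies and Vandergheynst [1] keep the rectifier in the objective, write the objective as a difference of convex (DC) functions, and apply the DC algorithm [3]. They call the method FeTa and report that it outperforms hard thresholding when retraining is unavailable. General analyses of the DC algorithm bound the time needed to approach a critical point [4, 5]. They do not say how good that point is, or whether another efficient method could do better.

The closest earlier work concerns fitting a single ReLU to $m$ samples in dimension $d$. Without norm bounds this is NP-hard to approximate within $(md)^{1/\mathrm{poly}\log\log(md)}$ [6], and a ratio of $m$ is achievable [7]. Goel et al. [8] prove running-time lower bounds for small additive error, using a dense subgraph problem. Diakonikolas et al. [9] give evidence that no constant ratio is achievable, even improperly.

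For bounded data and weights, the best distribution-free polynomial-time guarantee we know of is error $O(\sqrt{\mathrm{OPT}})$ [10]. Better bounds were known under distributional assumptions: $O(\mathrm{OPT}^{2/3})$ for Gaussian inputs [11] and $O(\mathrm{OPT})$ for log-concave inputs [12]. To our knowledge, no earlier result identifies the optimal distribution-free exponent.

We borrow several ideas. Separating small labels from large ones appears in [7, 11], and the convex loss we minimise is the matching loss of [13]. Our reduction starts from a variant of the partial-assignment graph of Manurangsi [14] and Chalermsook et al. [15], which excludes bicliques. We show that one further round of subsampling makes *all* small subgraphs sparse. A gap of that strength was previously derived from a strong planted clique hypothesis [16].

### 1.1 Contributions

- We find, up to constants, the worst-case ratios of hard thresholding, Net-Trim and FeTa on FeTa's $\ell_1$-regularised objective. For FeTa we assume the exact rectifier, exact inner solves and a start at the unpruned weights. These lower bounds are unconditional and two-dimensional.
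- We improve FeTa's ratio from $\Theta(\lambda^{-1/3})$ to $6\lambda^{-1/4}$, using $O(1+\log(1/\lambda))$ convex programs of the kind FeTa already solves.
- We prove that no polynomial-time algorithm improves on this by more than a constant factor under Gap-ETH, or by a power of $\lambda$ under ETH.
- For one $\ell_1$-bounded ReLU on bounded inputs with non-negative labels, we improve the distribution-free error exponent from $1/2$ to $2/3$. This is optimal under the same hypotheses for algorithms that output an $\ell_1$-bounded ReLU.

### 1.2 Notation and Definitions

Write $\rho(z)=\max(0,z)$. With the $\ell_1$ regulariser, the objective in Equation 5 of [1] is a sum of independent problems, one for each output neuron, so we consider one neuron.

An *instance* consists of inputs $\boldsymbol a_1,\dots,\boldsymbol a_m\in[-1,1]^d$, unpruned weights $\boldsymbol w$ with $\|\boldsymbol w\|_1\le1$, and $\lambda\in(0,1]$. The targets are $b_j=\rho(\boldsymbol w^T\boldsymbol a_j)$. For a candidate $\boldsymbol u$ put $z_j=\boldsymbol u^T\boldsymbol a_j$ and

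$$
L(\boldsymbol u)=\frac1m\sum_j(\rho(z_j)-b_j)^2,\qquad F(\boldsymbol u)=L(\boldsymbol u)+\lambda\|\boldsymbol u\|_1,\qquad F^*=\min_{\boldsymbol u}F(\boldsymbol u).
$$

A method has *ratio* $R(\lambda)$ if its output satisfies $F(\boldsymbol u)\le R(\lambda)F^*$ on every instance.

The bounds on inputs and weights are a choice of units. If inputs are bounded by $A$ and $\|\boldsymbol w\|_1=B$, rescaling replaces $\lambda$ by $\lambda/(A^2B)$. Shrinking $\boldsymbol w$ turns an instance into an equivalent one with any smaller $\lambda$, so it suffices to give examples along sequences such as $\lambda=n^{-3}$.

In complexity statements the data are rational, *size* means bit length, and algorithms may be randomised with bounded error. For a vector $\boldsymbol x$ and an index set $S$ we write $x(S)=\sum_{i\in S}x_i$.

## 2 Hard thresholding and Net-Trim

Table 1 collects the results.

**Table 1.** Worst-case ratio on the objective $F$.

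| Method | Ratio | Theorem |
|---|---|---|
| Hard thresholding, best threshold | $\Theta(\lambda^{-1/2})$ | 2.1 |
| Net-Trim, best tolerance | $\Theta(\lambda^{-1/2})$ | 2.1 |
| FeTa started at $\boldsymbol w$ | $\Theta(\lambda^{-1/3})$ | 3.1 |
| Activation thresholding | $O(\lambda^{-1/4})$ | 3.2 |
| Any polynomial-time method, under Gap-ETH | not $o(\lambda^{-1/4})$ | 4.1 |

Hard thresholding zeroes the entries of $\boldsymbol w$ whose magnitude is at most a chosen non-negative level. Net-Trim with tolerance $\epsilon\ge0$ solves

$$
\min\|\boldsymbol u\|_1\quad\text{subject to}\quad\sum_{j:\,b_j>0}(z_j-b_j)^2\le\epsilon^2,\qquad z_j\le0\ \text{ whenever } b_j=0 .
$$

**Theorem 2.1.** *With the best parameter for each instance, both methods have ratio at most $4\lambda^{-1/2}$. For every integer $n\ge3$ there is an instance with $d=2$ and $\lambda=n^{-2}$ on which both methods give $F\ge\lambda^{-1/2}F^*/288$ for every parameter value. For hard thresholding this remains true after the surviving weights are retrained.*

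The proof is in Appendix A. The upper bound uses only the two extreme parameter values. In the worst case, therefore, neither method improves on choosing between keeping the neuron and deleting it.

## 3 FeTa and activation thresholding

### 3.1 DC decomposition

For a set $P$ of samples define the convex function

$$
M_P(\boldsymbol u)=\frac1m\sum_j\big(\rho(z_j)^2+b_j^2\big)-\frac2m\sum_{j\in P}b_jz_j+\lambda\|\boldsymbol u\|_1 .
$$

Expanding the square in $L$ gives

$$
M_P(\boldsymbol u)-F(\boldsymbol u)=\frac2m\sum_{j\in P}b_j\,\rho(-z_j)+\frac2m\sum_{j\notin P}b_j\,\rho(z_j)\ \ge\ 0. \tag{1}
$$

An outer iteration of FeTa minimises $M_P$, where $P=\{j:z_j>0\}$ is read off the current iterate. We analyse this iteration with the exact rectifier and exact minimisation. The right side of (1) vanishes at the current iterate, so $F$ never increases.

**Theorem 3.1.** *Started at $\boldsymbol w$, FeTa has ratio at most $3\lambda^{-1/3}$ after any positive number of outer iterations. For every integer $n\ge2$ there is an instance with $d=2$ and $\lambda=n^{-3}$ on which it stops at a strict local minimum with $F\ge\frac38\lambda^{-1/3}F^*$.*

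Thus FeTa is provably better than the methods of Section 2, and its worst-case ratio is already reached after one iteration.

### 3.2 Optimisation

Identity (1) shows where FeTa loses. Silencing a sample with a small target $b_j$ costs only $b_j^2$ in the true loss, but $M_P$ charges an amount linear in $b_j$. Many weak activations can therefore block a good solution. The remedy is to leave them out of $P$.

> **Algorithm 1 (activation thresholding)**
> 1. For each $\tau\in\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2(1/\lambda)\rceil\}$, set $P_\tau=\{j:b_j>\tau\}$.
> 2. Compute a minimiser $\boldsymbol u_\tau$ of $M_{P_\tau}$.
> 3. Return the $\boldsymbol u_\tau$ with the smallest value of $F$.

Step 2 is a convex quadratic program and can be solved in polynomial time [17].

**Theorem 3.2.** *Algorithm 1 has ratio at most $6\lambda^{-1/4}$.*

The same estimate applies when the labels do not come from a neuron.

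**Theorem 3.3.** *Let $\boldsymbol a_j\in[-1,1]^d$, let the labels $b_j\ge0$ be arbitrary, and put $\mathrm{OPT}=\min_{\|\boldsymbol u\|_1\le1}L(\boldsymbol u)$. One can find in polynomial time a vector $\boldsymbol u$ with*
$$\|\boldsymbol u\|_1\le1,\qquad L(\boldsymbol u)\le2\,\mathrm{OPT}+5\,\mathrm{OPT}^{2/3}.$$

The three theorems are proved in Appendix B.

## 4 Hardness of approximation

We use two standard hypotheses, both against randomised algorithms.

**Definition 4.1** (ETH [18]). For some $\beta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\beta n})$.

**Definition 4.2** (Gap-ETH [19, 20], in its equivalent bounded-occurrence form). There are constants $\beta,\gamma,\Delta>0$ with the following property. For 3-CNF formulas on $n$ variables, each occurring in at most $\Delta$ clauses, no $O(2^{\beta n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

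The main theorem matches Theorem 3.2.

**Theorem 4.1.**

*(a) Assume Gap-ETH. For every $C$ there is $c>0$ such that, for every sufficiently large integer $s$, no algorithm running in time $O(\mathrm{size}^C)$ has ratio $c\lambda^{-1/4}$ on the instances with $\lambda=s^{-4}$. In particular, no algorithm running in time $f(\lambda)\,\mathrm{size}^{O(1)}$, for any $f$, has ratio $o(\lambda^{-1/4})$ as $\lambda\to0$.*

*(b) Assume ETH. For every $\nu>0$, no polynomial-time algorithm has ratio $O(\lambda^{-1/4+\nu})$.*

The same construction matches Theorem 3.3.

**Theorem 4.2.** *Fix $B\ge1$. In the setting of Theorem 3.3, consider polynomial-time algorithms that are given $\epsilon\ge\mathrm{OPT}$ and must return $\boldsymbol u$ with $\|\boldsymbol u\|_1\le B$. Under Gap-ETH none guarantees $L(\boldsymbol u)=o(\epsilon^{2/3})$ as $\epsilon\to0$. Under ETH none guarantees $L(\boldsymbol u)=O(\epsilon^{2/3+\nu})$ for any fixed $\nu>0$.*

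The proofs are in Appendix C. The mechanism is that the rectifier can test for sparsity. Take samples with target $\tau$ whose features are independent and have mean zero, being slightly positive most of the time and close to $-1$ otherwise.

A sparse vector can fit all but a $\tau$ fraction of these samples. The rectifier caps the cost of each failure at $\tau^2$, so its loss is at most $\tau^3$. A diffuse vector averages the features to zero and has loss about $\tau^2$. Further samples force every sparse solution to describe a small dense subgraph, which is hard to find.

These results concern the value of the objective, rather than test accuracy or the number of non-zero weights. The instances use signed inputs, as the formulation in [1] permits, and those of this section have large dimension. For brevity we take $\boldsymbol w$ to be a coordinate vector. Its weight can be spread over any number of copies of that coordinate without changing the objective values.

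## 5 Conclusion

In the worst case, keeping the rectifier in the pruning objective improves the ratio from $\lambda^{-1/2}$ to $\lambda^{-1/3}$. Thresholding the activations improves it to $\lambda^{-1/4}$, and under Gap-ETH only the constant can be improved further. The proof of Theorem 3.3 gives the same error bound for any norm, with inputs in the dual unit ball. Whether the exponent $2/3$ is also optimal for the Euclidean norm is left open.

## Appendix

In Appendices A and B, $\boldsymbol u^*$ minimises $F$, $r=\|\boldsymbol u^*\|_1$ and $L^*=L(\boldsymbol u^*)$. Thus $F^*=L^*+\lambda r$ and $|\boldsymbol u^{*T}\boldsymbol a_j|\le r$. It follows that

$$
F(\boldsymbol w)\le\lambda,\qquad F(\boldsymbol 0)\le2L^*+2r^2\le2F^*+2(F^*/\lambda)^2. \tag{2}
$$

### A. Proof of Theorem 2.1

Both methods return $\boldsymbol 0$ for a large parameter. At parameter zero both return a vector with $L=0$ and norm at most $1$, hence with $F\le\lambda$. If $F^*\ge\lambda^{3/2}$, the latter vector has ratio at most $\lambda^{-1/2}$. Otherwise (2) gives $F(\boldsymbol 0)\le4\lambda^{-1/2}F^*$.

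For the lower bound take $\boldsymbol w=(1,0)$, one input $\boldsymbol a_1=(n^{-1},1)$, and eight inputs $(n^{-2},-1)$. The vector $(0,n^{-1})$ shows that $F^*\le n^{-4}+n^{-3}\le2n^{-3}$.

Suppose $F(\boldsymbol u)<\lambda/144$. The penalty forces $|u_1|\le1/4$, and the first sample forces $z_1\ge3/(4n)$. Hence $u_2\ge1/(2n)$.

Hard thresholding keeps $u_2=0$, with or without retraining, so it cannot return $\boldsymbol u$. For Net-Trim, the last eight samples give

$$
\sum_j(z_j-b_j)^2\ge2n^{-2}>n^{-2}+8n^{-4}=\sum_jb_j^2 .
$$

All targets are positive, so no Net-Trim solution has a residual this large: either $\epsilon^2<\sum_jb_j^2$, or the solution is $\boldsymbol 0$. Both methods therefore have $F\ge\lambda/144\ge nF^*/288$. ∎

### B. Proofs of Theorems 3.1–3.3

**Theorem 3.1.** The first iteration uses $P_0=\{j:b_j>0\}$. A sample with $z_j<0$ has loss $b_j^2$, so (1) and Cauchy–Schwarz give

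$$
M_{P_0}(\boldsymbol u^*)\le F^*+2r\sqrt{L^*}\le F^*\big(1+2\sqrt{F^*}/\lambda\big).
$$

Also $M_{P_0}(\boldsymbol w)=F(\boldsymbol w)\le\lambda$. Every iterate after the start has $F\le\min M_{P_0}$. Using the first bound when $F^*\le\lambda^{4/3}$ and the second otherwise gives ratio at most $3\lambda^{-1/3}$.

For the lower bound take $\boldsymbol w=(1,0)$, one input $(n^{-1},1)$, and $n$ inputs $(n^{-2},-1)$. The two feature columns are orthogonal and have mean squares $n^{-3}=\lambda$ and $1$. On the open set where all $z_j>0$,

$$
M_{P_0}(\boldsymbol u)=F(\boldsymbol u)=\lambda(1-u_1)^2+u_2^2+\lambda|u_1|+\lambda|u_2| .
$$

The point $(1/2,0)$ lies in this set and is a strict local minimum, with value $3\lambda/4$. By convexity it is the unique minimiser of $M_{P_0}$. All samples are active there, so FeTa moves to it and stays. The vector $(0,n^{-1})$ shows that $F^*\le2n^{-4}$, so the ratio is at least $3n/8$. ∎

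**The thresholding estimate.** For all labels $b_j\ge0$, all $\lambda\ge0$, all $\tau>0$ and all $\boldsymbol u$,

$$
M_{P_\tau}(\boldsymbol u)\le2F(\boldsymbol u)+\frac{2\|\boldsymbol u\|_1L(\boldsymbol u)}{\tau}+3\tau^2. \tag{3}
$$

To see this, write $\ell_j=(\rho(z_j)-b_j)^2$ and bound the terms of (1).

- If $b_j>\tau$, the term $2b_j\rho(-z_j)$ is non-zero only when $z_j<0$. Then $\ell_j=b_j^2$, and the term is at most $2\|\boldsymbol u\|_1\ell_j/\tau$.
- If $b_j\le\tau$, then $2b_j\rho(z_j)=2b_j^2+2b_j(\rho(z_j)-b_j)\le3\tau^2+\ell_j$.

Averaging over $j$ proves (3).

**Theorem 3.2.** If $F^*\ge\lambda^{5/4}$, then $F(\boldsymbol u_0)\le\lambda\le\lambda^{-1/4}F^*$.

If $F^*\le\lambda^2$, use $\tau=1$. Then $P_1$ is empty, so $\boldsymbol u_1=\boldsymbol 0$, and (2) gives $F(\boldsymbol 0)\le4F^*$.

Otherwise $\tau_0=((F^*)^2/\lambda)^{1/3}$ lies in $[\lambda,1]$, so the grid contains some $\tau\in(\tau_0/2,\tau_0]$. By the AM–GM inequality, $rL^*\le(F^*)^2/(4\lambda)=\tau_0^3/4$. Now (1) and (3) give

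$$
F(\boldsymbol u_\tau)\le M_{P_\tau}(\boldsymbol u^*)\le2F^*+4\tau_0^2=F^*\Big(2+4(F^*/\lambda^2)^{1/3}\Big)\le6\lambda^{-1/4}F^*. \qquad∎
$$

**Theorem 3.3.** There are at most $m+1$ distinct sets $P_\tau$. For each, minimise $M_{P_\tau}$ with $\lambda=0$ over the unit $\ell_1$ ball, and keep the vector of least loss. By (1) and (3), its loss is at most $2\,\mathrm{OPT}+2\,\mathrm{OPT}/\tau+3\tau^2$ for every $\tau>0$. Take $\tau=\mathrm{OPT}^{1/3}$, or let $\tau\to0$ if $\mathrm{OPT}=0$. ∎

### C. Proofs of Theorems 4.1 and 4.2

After recording what the hypotheses provide, we pass from a formula to a graph, from the graph to a regression problem, and from there to a pruning instance.

Let Gap-SAT$(\epsilon_0)$ be the following promise problem on 3-CNF formulas with $n$ variables.

- YES: the formula is satisfiable.
- NO: every assignment falsifies at least $\epsilon_0n$ clauses, no two of which share a variable.

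Suppose each variable occurs in between $1$ and $\Delta$ clauses, and every assignment falsifies a $\gamma$ fraction of the clauses. Greedy selection then gives the NO condition with $\epsilon_0=\gamma/(9\Delta)$. This yields two facts.

**(H1)** Under Gap-ETH there are $\epsilon_0,\beta>0$ such that Gap-SAT$(\epsilon_0)$ has no $O(2^{\beta n})$-time algorithm.

**(H2)** Under ETH there are $\epsilon_0,\beta>0$ such that Gap-SAT$(\epsilon_0)$ has no $O(2^{n/\log^\beta n})$-time algorithm.

Fact (H2) also uses the sparsification lemma [18], which allows one to assume $O(n)$ clauses, and Dinur's PCP theorem [21]. The latter maps such a formula, in polynomial time, to a bounded-occurrence formula of size $n\,\mathrm{polylog}\,n$ with a constant gap.

Fix $\epsilon_0\le1$, and let $\alpha$ be a power of two with $n^{-1/100}\le\alpha\le1/4$. Put

$$
\theta=\epsilon_0\alpha^3/4,\qquad t=\lceil2/\theta\rceil,\qquad D=32t^2,\qquad k=10D=O(\alpha^{-6}).
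$$

Let $s$ be any integer with

$$
400k^2\le s\le e^{\theta n/(4t)}. \tag{4}
$$

Throughout, $n$ is large, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

#### C.1 From formulas to graphs

**Lemma C.1.** *In randomised time $2^{O(\alpha n)}$ one can construct a $k$-partite graph $G=(V,E)$, together with its partition, such that with high probability:*

- *in the YES case, $G$ contains a $k$-clique;*
- *in the NO case, every subgraph on at most $s$ vertices has an orientation with all out-degrees less than $D$.*

*Proof.* Draw strings from $\{0,1,*\}^n$ with independent coordinates, equal to $0$, $1$ and $*$ with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. A string is *valid* if no clause has all its literals assigned false. Two strings are *compatible* if there is no coordinate where one has $0$ and the other has $1$.

Let $q=(1-\alpha)^n$. The graph $G$ has $k$ classes, each consisting of $\lceil n/q\rceil$ independent draws. Join two draws from different classes if both are valid and they are compatible. The size of $G$ is $2^{O(\alpha n)}$.

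In the YES case, a draw is a restriction of a fixed satisfying assignment with probability $q$. Every class contains such a draw except with probability at most $ke^{-n}$, and these draws form a clique.

In the NO case, consider a larger graph $G'$ on $N=\lceil e^{\theta n}/q\rceil\le e^n$ draws, in which all valid compatible pairs are joined. We may generate $V$ as a uniformly random subset of these draws, randomly split into classes. Then $G$ is a subgraph of $G'$, and the sampling rate is $p=|V|/N\le2kn\,e^{-\theta n}$.

*Step 1: with high probability $G'$ contains no $K_{t,t}$.* In a copy of $K_{t,t}$, each coordinate has at least one of four types:

- all $2t$ strings lie in $\{0,*\}$ there;
- all $2t$ strings lie in $\{1,*\}$ there;
- all left strings equal $*$ there;
- all right strings equal $*$ there.

Fix one of the $4^n$ type vectors, and let $Z$ be the set of coordinates of the last two types. One left draw and one right draw obey the type of a coordinate outside $Z$ with probability $(1-\alpha)^2$. For a coordinate in $Z$ the probability is $1-2\alpha\le(1-\alpha)^2(1-\alpha^2)$.

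The types define an assignment outside $Z$, which we extend arbitrarily. It falsifies $\epsilon_0n$ disjoint clauses, and at most $|Z|$ of them meet $Z$. Conditioned on obeying the types, the left draw falsifies each remaining clause independently with probability at least $\alpha^3$. So the pair obeys the types and is valid with probability at most

$$
q^2(1-\alpha^2)^{|Z|}(1-\alpha^3)^{\max(0,\,\epsilon_0n-|Z|)}\le q^2e^{-4\theta n}.
$$

The $2t$ draws form $t$ independent pairs. The expected number of copies is therefore at most

$$
4^n\big(N^2q^2e^{-4\theta n}\big)^t\le4^ne^{-\theta nt}\le(4/e^2)^n=o(1).
$$

*Step 2: few sampled vertices have many neighbours in a small set.* Fix a $K_{t,t}$-free $G'$. For a vertex set $J$, let $\Gamma(J)$ be the set of vertices with at least $t$ neighbours in $J$. Any $t$ vertices have fewer than $t$ common neighbours, so $|\Gamma(J)|\le t|J|^t$.

By (4), $ts^tp\le e^{-\theta n/2}$ for large $n$. Hence the probability that some $J$ with $1\le|J|\le s$ has $|\Gamma(J)\cap V|\ge2t|J|$ is at most

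$$
\sum_{j=1}^sN^j\,(ts^tp)^{2tj}\le\sum_{j\ge1}e^{nj}e^{-2nj}=o(1).
$$

Assume from now on that there is no such $J$.

*Step 3: small subgraphs have a vertex of low degree.* Suppose a subgraph of $G$ has $h\le s$ vertices and minimum degree at least $D$. Put each of its vertices into $J$ independently with probability $1/(16t)$.

For each of its vertices, the number of subgraph neighbours in $J$ is binomial with mean at least $2t\ge32$. By Chebyshev's inequality it is less than $t$ with probability at most $1/8$. Two applications of Markov's inequality now give a choice of $J$ with $|J|\le h/(4t)$ for which at least $h/2$ vertices of the subgraph lie in $\Gamma(J)$. This $J$ is non-empty and contradicts Step 2.

Finally, in any subgraph on at most $s$ vertices, repeatedly remove a vertex of degree less than $D$ and orient its remaining edges outwards. ∎

#### C.2 From graphs to regression

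Put

$$
\tau=1/s,\qquad K=\binom k2,\qquad\eta=\tau/K,\qquad\delta=\frac1{100k^2}.
$$

The weight vector is $\boldsymbol\xi=(\boldsymbol x,\boldsymbol y)\in\mathbb R^V\times\mathbb R^E$. We describe a sample by its label and its linear form $z$ in $\boldsymbol\xi$. A random sample comes from one of three tests, each chosen with probability $1/3$.

1. **Mass.** The label is $\tau$, and $z=\tau\,x(V)/k$.
2. **Sparsity.** Put each edge into $T$ independently with probability $\eta$. The label is $\tau$, and
$$z=\sum_{e\in E}y_e\,(\eta-\mathbf 1[e\in T]).$$
3. **Domination.** Put each vertex into $S$ independently with probability $\tau$. Independently choose a uniform class $Q$ and uniform signs $\sigma_e$. The label is $0$, and
$$z=\sum_{v\in S}\Big(\sum_{e=vv'\in E,\ v'\in Q}\sigma_ey_e-x_v\Big).$$

An edge has at most one endpoint in $Q$, so all coefficients lie in $[-1,1]$. Let $\mathcal L(\boldsymbol\xi)$ be the expectation of $(\rho(z)-\text{label})^2$.

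**Lemma C.2.** *If $G$ has a $k$-clique, then some $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_1\le k^2$ has $\mathcal L(\boldsymbol\xi)\le\tau^3/3$. If $G$ has the NO property of Lemma C.1, then $\mathcal L(\boldsymbol\xi)>\delta\tau^2/3$ for every $\boldsymbol\xi$.*

*Proof.* For the first claim, let $\boldsymbol x$ and $\boldsymbol y$ be the indicators of the clique's vertices and edges. The mass test has zero loss. Each clique vertex has at most one clique neighbour in $Q$, so the domination test has $z\le0$ and zero loss. In the sparsity test, $z=\tau$ unless $T$ contains a clique edge. That event has probability at most $\tau$, and on it $z\le0$, so the loss is $\tau^2$.

For the second claim, suppose $\mathcal L(\boldsymbol\xi)\le\delta\tau^2/3$. Then each test has expected loss at most $\delta\tau^2$. The entries of $\boldsymbol\xi$ may have either sign. The mass test gives

$$
x(V)\le k(1+\sqrt\delta). \tag{5}
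$$

*Step 1: a few edges carry large total weight.* Consider the sparsity test. For $0\le\omega\le1/\tau$ and every real $z$,

$$
1-\cos\big(\omega(z-\tau)\big)\le2(\rho(z)-\tau)^2/\tau^2 .
$$

Hence $|\mathbb Ee^{i\omega z}|\ge1-2\delta$. By independence,

$$
|\mathbb Ee^{i\omega z}|^2=\prod_e\big(1-2\eta(1-\eta)(1-\cos\omega y_e)\big)\le\exp\Big(-\eta\sum_e(1-\cos\omega y_e)\Big).
$$

Thus $\eta\sum_e(1-\cos\omega y_e)\le-2\ln(1-2\delta)\le5\delta$. Average over $\omega\in[0,1/\tau]$ and use $1-(\sin\zeta)/\zeta\ge\min(\zeta^2,1)/7$ to obtain

$$
\eta\sum_e\min(y_e^2/\tau^2,\,1)\le35\delta. \tag{6}
$$

Let $H=\{e:|y_e|\ge\tau\}$, and let $z'$ be the contribution to $z$ of the edges outside $H$. By (6), $\eta|H|\le35\delta$, and $z'$ has mean zero and variance at most $35\delta\tau^2$. Together with the bound on the loss, this gives

$$
\Pr[T\cap H\ne\emptyset]\le35\delta,\qquad\Pr[z'>\tau/4]\le560\delta,\qquad\Pr[z<3\tau/4]\le16\delta .
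$$

Since $611\delta<1$, some outcome avoids all three events. For that outcome $z=\eta\,y(H)+z'$, so $\eta\,y(H)\ge\tau/2$. That is,

$$
y(H)\ge K/2. \tag{7}
$$

Let $V_0$ be the set of endpoints of $H$. Then $\tau|V_0|\le70\delta K\le1/2$, and in particular $|V_0|\le s$.

*Step 2: vertex weights dominate edge weights.* Consider the domination test. Put $\mu=x(V\setminus V_0)$, and for $v\in V_0$ put $Y_v=\max(0,\max_{e\ni v}y_e)$.

The event $S\cap V_0=\emptyset$ has probability at least $1/2$, and the conditional mean of $z$ on it is $-\tau\mu$. Jensen's inequality for $\rho^2$ gives $\frac12\tau^2\rho(-\mu)^2\le\delta\tau^2$. Hence

$$
\mu\ge-\sqrt{2\delta}. \tag{8}
$$

For $v\in V_0$, let $\mathcal E_v$ be the event $S\cap V_0=\{v\}$. If $Y_v>0$, fix an edge $e=vv'$ attaining it, and require in addition that $Q$ is the class of $v'$ and that $\sigma_e=1$.

These events are disjoint, and each has probability at least $\tau/(4k)$. The signs that have not been fixed still have mean zero, so

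$$
\mathbb E[z\mid\mathcal E_v]=Y_v-x_v-\tau\mu .
$$

Jensen's inequality now gives

$$
\frac{\tau}{4k}\sum_{v\in V_0}\rho(Y_v-x_v-\tau\mu)^2\le\delta\tau^2 .
$$

By Cauchy–Schwarz, $\sum_{v\in V_0}(Y_v-x_v-\tau\mu)\le\sqrt{4k\delta\tau|V_0|}\le\sqrt{2k\delta}$. With (5) and (8), this yields

$$
\sum_{v\in V_0}Y_v\le x(V)-(1-\tau|V_0|)\,\mu+\sqrt{2k\delta}\le k(1+\sqrt\delta)+\sqrt{2\delta}+\sqrt{2k\delta}\le2k .
$$

*Step 3: contradiction.* Orient $(V_0,H)$ with out-degrees less than $D$, and bound each $y_e$ by the value of $Y$ at its tail. This gives $y(H)\le2kD$. But (7) gives $y(H)\ge k(k-1)/4>2kD$, because $k=10D$. ∎

**A finite sample.** Let $d=|V|+|E|$, draw $m=nds^{11}$ independent samples, and let $\widehat{\mathcal L}$ be their mean loss. On the ball $\|\boldsymbol\xi\|_1\le s$, the loss of each sample lies in $[0,4s^2]$ and is $4s$-Lipschitz in the $\ell_1$ norm.

The ball has a $(\tau^4/48)$-net of size at most $(144s^5)^d$. At each net point, Hoeffding's inequality bounds the probability of a deviation above $\tau^3/6$ by $2\exp(-m/(288s^{10}))$. Hence, with high probability, $|\widehat{\mathcal L}-\mathcal L|\le\tau^3/3$ on the whole ball.

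By (4) we have $\tau\le\delta/4$. So in time $2^{O(\alpha n)}$ we obtain data which, with high probability, satisfy

$$
\begin{aligned}
\text{YES:}&\quad\widehat{\mathcal L}(\boldsymbol\xi)\le\tau^3&&\text{for some }\boldsymbol\xi\text{ with }\|\boldsymbol\xi\|_1\le k^2,\\
\text{NO:}&\quad\widehat{\mathcal L}(\boldsymbol\xi)\ge\delta\tau^2/4&&\text{for all }\boldsymbol\xi\text{ with }\|\boldsymbol\xi\|_1\le s.
\end{aligned} \tag{9}
$$

#### C.3 From regression to pruning

**Proof of Theorem 4.1.** Write the samples in (9) as $(\boldsymbol g_j,c_j)$, where $c_j\in\{0,\tau\}$. Add one coordinate and define

$$
\boldsymbol a_j=(\tau c_j,\boldsymbol g_j),\qquad\boldsymbol w=(1,\boldsymbol 0),\qquad\lambda=\tau^4 .
$$

This is an instance in the sense of Section 1.2, with $b_j=\tau c_j$. Writing a candidate as $\boldsymbol u=(u_0,\tau\boldsymbol\xi)$, we have

$$
F(\boldsymbol u)=\frac{\tau^2}m\sum_j\big(\rho(u_0c_j+\boldsymbol\xi^T\boldsymbol g_j)-c_j\big)^2+\tau^4|u_0|+\tau^5\|\boldsymbol\xi\|_1 .
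$$

In the YES case, taking $u_0=0$ gives $F^*\le2k^2\tau^5$.

In the NO case, suppose $F(\boldsymbol u)<\delta\tau^4/16$. Then $|u_0|<\delta/16$ and $\|\boldsymbol\xi\|_1<s$. Since $\rho$ is 1-Lipschitz and $c_j\le\tau$,

$$
\widehat{\mathcal L}(\boldsymbol\xi)^{1/2}<\frac{\sqrt\delta\,\tau}4+\frac{\delta\tau}{16}<\frac{\sqrt\delta\,\tau}2 .
$$

This contradicts (9), so $F^*\ge\delta\tau^4/16$. The two cases are therefore separated by the factor

$$
\frac{\delta\tau^4/16}{2k^2\tau^5}=\frac{\lambda^{-1/4}}{3200\,k^4}. \tag{10}
$$

An algorithm with a smaller ratio decides Gap-SAT$(\epsilon_0)$, since we can evaluate $F$ at its output. If it runs in time $O(\mathrm{size}^C)$ with $C\ge1$, the total time is $2^{O(C\alpha n)}$.

For (a), choose a constant $\alpha$ so small that this time is $O(2^{\beta n})$, with $\beta$ as in (H1). Then $k$ is a constant, and every fixed $s\ge400k^2$ satisfies (4) for large $n$. The claim follows with $c=1/(4000k^4)$.

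For (b), take $\alpha=\Theta(\log^{-\beta-1}n)$, with $\beta$ as in (H2), and take $s=n$. Then $k=\mathrm{polylog}\,n$, and (4) holds. The factor (10) is $n/\mathrm{polylog}\,n$, which exceeds $O(\lambda^{-1/4+\nu})=O(n^{1-4\nu})$. The total time is $2^{O(n/\log^{\beta+1}n)}$, contradicting (H2). ∎

**Proof of Theorem 4.2.** Divide the labels in (9) by $k^2$, set $\epsilon=\tau^3$, and require also $s\ge Bk^2$. The rectifier is positively homogeneous, so in the YES case $\mathrm{OPT}\le\epsilon$. In the NO case, every $\boldsymbol u$ with $\|\boldsymbol u\|_1\le B$ has

$$
L(\boldsymbol u)\ge\frac{\delta\tau^2}{4k^4}=\frac{\epsilon^{2/3}}{400\,k^6}.
$$

Under Gap-ETH, choose $\alpha$ as in (a) and let $s$ be a sufficiently large constant. A guarantee of $o(\epsilon^{2/3})$ then separates the two cases and contradicts (H1). Under ETH, choose $\alpha$ and $s$ as in (b). A guarantee of $O(\epsilon^{2/3+\nu})$ then separates them and contradicts (H2). ∎
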